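# Two-point concentration of the independence number of sparse random regular graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the independence number of a uniform random $d$-regular graph on $n$ vertices takes one of two explicit consecutive values with probability tending to one, provided that $d\to\infty$ and $d\le n^c$. Here $c>0$ is a small absolute constant. In this range it equals, with high probability, the integer part of an explicit number, as long as that number stays away from the integers. The error bounds are uniform in $n$ and also apply to large fixed $d$.

## 1 Introduction

The independence number $\alpha(G)$ of a random graph is a standard test for concentration inequalities. Boucheron, Lugosi, and Massart [5] treated it as a configuration function. They showed that in the binomial random graph it deviates from its mean by $O(\sqrt{\mathbb E\alpha})$, whatever the average degree $d$. Arguments that use more of the structure of the graph have given

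(1) concentration on two values in sufficiently dense graphs, see Bollobás and Erdős [4] and Matula [12]. Bohman and Hofstad reached $d\ge n^{1/3+\epsilon}$ in the binomial model [2], and $d\ge n^{1/4+\epsilon}$ when the number of edges is fixed [3];

(2) the value of $\alpha(G)$ up to $o(n/d)$ as $d\to\infty$, see Frieze [8] and, for regular graphs, Frieze and Łuczak [9] and Cooper, Frieze, Reed, and Riordan [6];

(3) the theorem of Ding, Sly, and Sun [7] for the random regular graph $G_{n,d}$ of large *fixed* degree: $\alpha(G_{n,d})-n\alpha_*+c_*\log n$ is tight, for explicit constants $\alpha_*$ and $c_*$. The value of $\alpha_*$ had been predicted by the cavity method (see [1]), and has recently been confirmed for all $d\ge20$ in [17].

Two-point concentration fails in the sparse binomial model. For $d=n^\delta$ with $0<\delta<1/3$, every single value has probability tending to zero. This is proved in [16], following an observation of Sah and Sawhney recorded in [2].

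We show that for regular graphs two-point concentration does hold at low density, however slowly $d$ tends to infinity, and we identify the two values. For growing $d\le n^c$, the best error bounds known to us are polynomial in $n$. For large fixed $d$, our result determines the bounded term left open in [7], outside an event whose probability vanishes as $d$ grows.

Section 2 states the theorem. Section 3 reduces it to counting *frozen configurations*. These objects and the constant $\alpha_*$ are taken from [7], and the augmented independent sets of [2] are closely related. Section 4 shows that, on simple graphs, the contribution of well separated pairs to the second moment is the square of the first moment up to a factor $1+O((\log d)^C/d)$. Section 5 completes the proof. The entropy inequality that makes the computation uniform in $d$ is proved in the Appendix.

## 2 A formula for the independence number

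Write $L=\log d$. For $0<p<1$ and $q=1-p$, define

$$\lambda=\frac{p(1-q^{d-1})}{q^d},\qquad \alpha_*=\frac{\lambda q^d+dpq^{d-1}/2}{1+(\lambda-1)q^d},$$

$$\Phi=\log\big(1+(\lambda-1)q^d\big)-\frac d2\log\big(1-p^2(1-1/\lambda)\big).$$

We check below that, for large $d$, the equation $\Phi=\alpha_*\log\lambda$ has exactly one root $p\in[1.6L/d,3L/d]$. From now on $p$ denotes this root. Set $\kappa=dp$ and

$$x=n\alpha_*-\frac{\log(n/d)+\kappa^2/2-\kappa}{2\log\lambda}.$$

**Theorem 1** *There are absolute constants $c,C,d_0>0$ with the following property. Let $d_0\le d\le n^c$ with $nd$ even, and let $G_{n,d}$ be a uniform simple $d$-regular graph on $n$ vertices. Then for every integer $k$,*

$$\mathbb P[\alpha(G_{n,d})\ge k]\le L^C\big(\lambda^{x-k}+1/d\big)\tag{1}$$

*and*

$$\mathbb P[\alpha(G_{n,d})<k]\le L^C\big(\lambda^{k-x}+1/d\big).\tag{2}$$

Since $\lambda$ is of order $d/L$, we obtain the following after increasing $C$.

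**Corollary 1** *Under the same assumptions,*

$$\mathbb P\big[\alpha(G_{n,d})\in\{\lfloor x-1/2\rfloor,\lfloor x+1/2\rfloor\}\big]\ge1-L^Cd^{-1/2}.$$

*If $\|x\|$ is the distance from $x$ to the nearest integer, then*

$$\mathbb P\big[\alpha(G_{n,d})=\lfloor x\rfloor\big]\ge1-L^Cd^{-\|x\|}.$$

**Remarks.** 1. The centering in [7] is $n\alpha_*-\log n/(2\log\lambda)$. The terms of $x$ that involve $\kappa$ come from the absence of loops and multiple edges. They move the answer by about $\log d$, so they cannot be omitted.

2. The proof gives only a small value of $c$, and we make no claim for larger degrees. When $x$ is very close to an integer, we do not determine the probabilities of the two values.

3. For fixed $d$ the term $1/d$ does not vanish as $n\to\infty$. Thus Theorem 1 complements the tightness theorem of [7] but does not contain it.

**Notation.** The letter $C$ denotes absolute constants, and $o(1)$ refers to $d\to\infty$. We write $\tilde O(u)$ for a quantity bounded in absolute value by $L^Cu$. Put $N=nd$ and $R=n/d^2$. We choose $c$ last, so that each of the finitely many powers $d^C$ below is at most $n^{1/1000}$. A quantity is *negligible* if it is $O(\exp(-n^\gamma))$ for an absolute constant $\gamma>1/1000$. It remains negligible after multiplication by $n^Ce^{d^2}$.

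On the interval $[1.6L/d,3L/d]$, expansion gives

$$\Phi-\alpha_*\log\lambda=p\,[\log(e/p)-dp/2+o(1)].$$

This expression changes sign. Its derivative in $p$ is $-\alpha_*'\log\lambda$, where $\alpha_*'=1+o(1)$, so the root is unique. At the root $q^d=\tilde O(d^{-2})$, and repeating the expansion yields

$$\kappa=2\log(e/p)+\tilde O(1/d),\qquad q^d\sim p^2/e^2,\qquad\lambda\sim e^2/p,\qquad\alpha_*=p+\tilde O(d^{-2}).\tag{3}$$

By monotonicity in $k$, it suffices to prove Theorem 1 for $|k-x|\le2$. We fix such a $k$. In particular, $k=n\alpha_*+O(\log n)$.

## 3 Frozen configurations

We use the pairing model: each vertex has $d$ half-edges, and the $N$ half-edges are paired uniformly at random. Conditionally on being simple, the resulting multigraph is $G_{n,d}$. It is simple with probability at least $e^{-d^2}$ (see Lemma 6), so negligible bounds transfer to $G_{n,d}$.

We begin with two rough estimates. Specify $u=O(pN)$ half-edges among $N'=N(1-O(p))$. A uniform pairing of the $N'$ half-edges joins no two specified ones with probability

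$$\prod_{i=0}^{u-1}\Big(1-\frac{u-1-i}{N'-1-2i}\Big)=\exp\Big(-\frac{u^2}{2N}+\tilde O(R)\Big).\tag{4}$$

Let $\mathcal N_j$ be the expected number of independent sets of size $j$. By (3) and (4), uniformly for $|j-pn|\le nd^{-3/2}$,

$$\log\mathcal N_j=j\log\frac{en}j-\frac{dj^2}{2n}+\tilde O(R)=-(j-pn)(\log\lambda+o(1))+\tilde O(R).\tag{5}$$

**Lemma 1** *Let $K=L^{C_1}R$, where $C_1$ is a large enough constant. Outside an event of negligible probability:*

*(i) no independent set has more than $pn+K$ vertices;*

*(ii) there are no disjoint sets $A,F$ with $K<|F|\le K+2$ and $|A|+|F|/2\ge k$ such that $A$ is independent, no edge joins $A$ to $F$, and $F$ spans at least $|F|/2$ edges.*

**Proof.** Part (i) follows from (5). For (ii), put $f=|F|$. We may assume that $|A|=j=\lceil k-f/2\rceil$. For a given $F$, the expected number of sets of $\lceil f/2\rceil$ edges inside $F$ is at most $(2edf/n)^{f/2}$. Condition on such edges and expose the half-edges of $A$ one by one. The probability that $A$ is independent and avoids $F$ is at most the unconditional probability that $A$ is independent, multiplied by

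$$\big[(1-df/N)(1+Cf/N)\big]^{dj}\le(2e^{-\kappa})^f.$$

There are at most $(en/f)^f$ choices of $F$. By (5), the expected number of pairs $(A,F)$ is therefore at most

$$e^{\tilde O(R)}\big(C\lambda dne^{-2\kappa}/f\big)^{f/2},$$

where the first factor does not depend on $C_1$. Since $\lambda dne^{-2\kappa}=\tilde O(R)$, this is negligible for large $C_1$. $\square$

**Lemma 2** *Let $\omega=L^{C_2}d^{-2}$, where $C_2$ is large enough in terms of $C_1$. Consider pairs of independent sets $A,A'$ with sizes within $2K$ of $pn$ and $|A\cap A'|\le(1-d^{-1/3}/2)pn$. Let $E$ be the number of edges between $A\setminus A'$ and $A'\setminus A$. The expected number of such pairs with $|A\cap A'|>\omega n$ or $|E/(Np^2)-1|>d^{-1/4}$ is negligible.*

**Proof.** Write $|A|=un$, $|A\cap A'|=vn$, and $|A'\setminus A|=u'n$. Condition on $A$ being independent. The partners of its half-edges are then drawn uniformly without replacement from outside $A$. The half-edges of $A\cap A'$ avoid $A'\setminus A$ with probability at most $e^{-Nvu'}$.

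Given this, $E$ is hypergeometric with mean $N(u-v)u'/(1-u-v)$. By (4), the remaining half-edges of $A'\setminus A$ avoid each other with probability at most $\exp(-Nu'^2/2+u'E+\tilde O(R))$. Comparison with the binomial distribution [10] gives $\mathbb Ee^{2u'E}=e^{\tilde O(R)}$. Hence both sets are independent with probability at most

$$\exp\big(-N(p^2-v^2/2)+\tilde O(R)\big).$$

Put $v=\theta p$ and $\Lambda=\log(e/p)$. Counting the choices of the two sets and using (3), we bound the expected number of pairs with this overlap by

$$\exp\Big(pn\Big[-\Lambda\theta(1-\theta)+\theta\log\frac1\theta+2(1-\theta)\log\frac1{1-\theta}\Big]+\tilde O(R)\Big).$$

The expression in square brackets is at most each of

$$\theta\Big(2+\log\frac1\theta-\Lambda(1-\theta)\Big),\qquad(1-\theta)\Big(1+2\log\frac1{1-\theta}-\Lambda\theta\Big).$$

The two factors in large parentheses are convex in $\theta$. The first is at most $-1$ at $\theta=e^4p$ and at $\theta=1/2$. The second is at most $-1$ at $\theta=1/2$ and at $\theta=1-d^{-1/3}/2$. So the overlaps $v>\omega$ make a negligible contribution.

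For $v\le\omega$ the bound is $e^{\tilde O(R)}$, and $E$ has mean $Np^2(1+\tilde O(1/d))$. By the Cauchy–Schwarz and Chernoff inequalities, the stated deviation of $E$ costs a further factor $\exp(-Np^2d^{-1/2}/C)\le\exp(-R\sqrt d)$. $\square$

A *cover* of a graph is a spanning subgraph whose components are single edges and odd cycles. By a theorem of Tutte [15], a graph has a cover if and only if every independent set $T$ has at least $|T|$ neighbours.

**Definition 1** *Let $A$ be an independent set in a simple graph $G$, let $B$ be the set of its neighbours, and let $F$ be the set of the remaining vertices. Assume that every vertex of $B$ has at least two neighbours in $A$. The pair $(A,M)$ is a* frozen configuration *if $M$ is a perfect matching of $G[F]$. It is an* extended configuration *if $M$ is a cover of $G[F]$. Its* weight *is $|A|+|F|/2$.*

*A frozen configuration is* good *if $|F|\le K$, $G[F]$ is a forest, and the following rigidity condition holds: for every nonempty $S\subset A$ with $|S|\le pnd^{-1/3}$, fewer than $|S|$ vertices of $B$ have all their neighbours in $A$ inside $S$.*

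**Lemma 3** *Let $G$ be simple.*

*(i) If $\alpha(G)\ge k$ and $G$ has property (ii) of Lemma 1, then $G$ has an extended configuration of weight at least $k$ with $|F|\le K$.*

*(ii) If $G$ has a good configuration of weight $k$, then $\alpha(G)\ge k$. Two distinct good configurations of weight $k$ satisfy $\max(|A\setminus A'|,|A'\setminus A|)>pnd^{-1/3}$.*

**Proof.** (i) Consider disjoint sets $A,F$ such that $A$ is independent, no edge joins $A$ to $F$, $G[F]$ has a cover, and $|F|\le K+2$. Choose them to maximize $|A|+|F|/2$, and then $|F|$. The maximum is at least $k$, so $|F|\le K$.

Let $v\notin A\cup F$. If $v$ had exactly one neighbour in $A$, we could move both vertices into $F$, contrary to the choice of $F$.

Suppose that $v$ has no neighbour in $A$. In $G[F\cup\{v\}]$, choose an independent set $T$, possibly empty, that maximizes $|T|-|\partial T|$, where $\partial T$ is its neighbourhood. By maximality and Tutte's theorem, the graph induced on $F'=(F\cup\{v\})\setminus(T\cup\partial T)$ has a cover. Then $(A\cup T,F')$ has larger weight than $(A,F)$, a contradiction. Hence $v$ has at least two neighbours in $A$.

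(ii) A forest contains an independent set with at least half of its vertices, which proves the first claim.

For the second, write $[AB]=|A\cap B'|$, and similarly for the other intersections. Equality of the weights means that

$$2[BA]+[BF]+[FA]=2[AB]+[AF]+[FB].$$

The matching $M$ maps $F\cap A'$ into $F\cap B'$, and $M'$ maps $A\cap F'$ into $B\cap F'$. Thus $[FA]\le[FB]$ and $[AF]\le[BF]$. It follows that $|B\setminus B'|\ge|A\setminus A'|$.

Every neighbour in $A$ of a vertex of $B\setminus B'$ lies in $A\setminus A'$. By rigidity, $A\setminus A'$ is empty or has more than $pnd^{-1/3}$ elements. The same holds for $A'\setminus A$. Finally, $A=A'$ forces $M=M'$, because a forest has at most one perfect matching. $\square$

## 4 Counting configurations

### Labellings

A frozen configuration labels the half-edges as follows. Those at $A$ get the label $a$, their partners get $b$, those in $M$ get $m$, and all others get $0$. The *pattern* at a vertex is then of one of three kinds:

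- all labels are $a$ (weight $1$);
- one label is $m$ and the others are $0$ (weight $1/2$);
- at least two labels are $b$ and the others are $0$ (weight $0$).

Let $\ell\mapsto\bar\ell$ exchange $a$ and $b$ and fix $m$ and $0$, and let $J$ be its permutation matrix. A *labelling* assigns a pattern to each vertex. A pairing is *compatible* with it if each label $\ell$ is paired with $\bar\ell$. The frozen configurations of a simple pairing are exactly its compatible labellings.

The generating polynomial of the patterns is

$$P(g)=\lambda g_a^d+d\sqrt\lambda\,g_mg_0^{d-1}+(g_0+g_b)^d-g_0^d-dg_bg_0^{d-1}.$$

Fix $g_0=g_a=q$, $g_b=p$, and $g_m=p/\sqrt\lambda$, and let $\zeta=(1-q^{d-1})/q$. Direct substitution gives

$$J\nabla P(g)=d\zeta g,\qquad\Phi=\log P(g)-\frac d2\log\sum_\ell g_\ell g_{\bar\ell}.\tag{6}$$

Let $\mu$ be the law on patterns proportional to their terms in $P(g)$. Its mean weight is $\alpha_*$. By (6), the law $h$ of the label of one half-edge is proportional to $g_\ell g_{\bar\ell}$. In particular $h_a=h_b=p(1+\tilde O(1/d))$, and $h_m$ is of order $p^3$.

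Let $\Gamma_{\ell\ell'}$ be the $\mu$-probability that two given half-edges of a vertex carry $\ell$ and $\ell'$, divided by $\sqrt{h_\ell h_{\ell'}}$. Both $\Gamma$ and $J$ are symmetric and fix $\sqrt h$. We claim that on the orthogonal complement of $\sqrt h$,

$$(d-1)\Gamma J\ \text{ has eigenvalues }\ -\kappa+\tilde O(1/d)\ \text{ and }\ \pm\eta,\quad\text{where }\eta^2=\tilde O(1/d).\tag{7}$$

Indeed, $(d-1)\Gamma J$ is similar to the Jacobian of the map $g\mapsto g^+=J\nabla P(g)/(d\zeta)$ at its fixed point (6). For $u=g_0-g_a$ and $v=\sqrt\lambda g_m-g_b$ we have

$$\zeta u^+=(d-1)g_0^{d-2}v,\qquad\zeta v^+=\lambda(g_0^{d-1}-g_a^{d-1}).$$

This gives the eigenvalues $\pm\eta$ with $\eta=\sqrt\lambda(d-1)q^{d-2}/\zeta$. On the invariant plane $u=v=0$ the trace is $(d-1)(1-q^{d-2})/\zeta$, and one eigenvalue is $d-1$ by homogeneity. The other is $-(d-1)p/(1-q^{d-1})$, which proves (7).

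We treat single configurations ($r=1$) and ordered pairs ($r=2$) together. For $r=2$, labels and patterns are pairs, and $\mu,h,J,\Gamma$ are replaced by their tensor squares. The *class* of a label or of a vertex is the set of coordinates in which it carries $a$. A label is *marked* if it contains $m$.

Let $H_\ell$ be the number of half-edges with label $\ell$ in a labelling. The weights $w_i$, $1\le i\le r$, are linear functions of $H$. Call $H$ *balanced* if $JH=H$. Call it *admissible* if moreover $H_\ell$ is even for each of the $s=2^r$ labels with $\ell=\bar\ell$. For admissible $H$, the probability of compatibility is

$$\frac1{(N-1)!!}\prod_{\ell=\bar\ell}(H_\ell-1)!!\ \prod\nolimits'H_\ell!,$$

where $\prod'$ runs over the unordered pairs $\{\ell,\bar\ell\}$ with $\ell\ne\bar\ell$. For any balanced $H$, define the *mass* of the labelling by

$$\Pi(H)=2^{(s-1)/2}\prod\nolimits'\sqrt{2\pi\max(H_\ell,1)}\ \prod_\ell(H_\ell/N)^{H_\ell/2}.$$

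By Stirling's formula, the probability of compatibility is at most $C\Pi(H)$. If all $H_\ell$ are positive, it equals $(1+O(1/\min_\ell H_\ell))\Pi(H)$.

Let $\mathbf S$ be the count vector of $n$ independent patterns with law $\mu$, and let $D$ denote relative entropy. By (6) and the equation $\Phi=\alpha_*\log\lambda$, the labellings with count vector $H$ have total mass $\lambda^{\sum_i(n\alpha_*-w_i)}T(H)$, where

$$T(H)=\mathbb P[\mathbf S=H]\ e^{ND(H/N\|h)/2}\ 2^{(s-1)/2}\prod\nolimits'\sqrt{2\pi\max(H_\ell,1)}.\tag{8}$$

Given $\mathbf S=H$, the $n$ patterns form a uniform labelling with count vector $H$.

### An entropy inequality

Let $I(h')$ be the Cramér rate function of the count vector of one pattern, evaluated at $dh'$. Thus $\mathbb P[\mathbf S=Nh']\le e^{-nI(h')}$. Put $W=\max_i|w_i(Nh')/n-\alpha_*|$. Let $\mathcal R$ be the set of balanced probability vectors $h'$ such that

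$$W\le\omega,\qquad d\sum_{\ell\text{ marked}}h'_\ell\le\omega,$$

and, when $r=2$, also $h'_{aa}\le\omega$ and $|h'_{ab}/p^2-1|\le d^{-1/4}$. For large $C_2$, the vector $h$ satisfies all these inequalities strictly. Define

$$\mathcal D=d\sum_{\ell\text{ marked}}\big(\sqrt{h'_\ell}-\sqrt{h_\ell}\big)^2+\big(\sqrt{h'_{aa}}-\sqrt{h_{aa}}\big)^2+d\big(\sqrt{h'_{ab}}-\sqrt{h_{ab}}\big)^2,$$

where the last two terms are omitted if $r=1$.

**Lemma 4** *For $h'\in\mathcal R$ we have $|h'-h|^2\le C(\mathcal D+dW^2)$ and*

$$I(h')-\frac d2D(h'\|h)\ge\frac{\mathcal D}4-CdW^2.$$

The proof is in the Appendix.

### The Gaussian sum

Let $U_{\ell\ell'}$ count the ordered pairs of distinct half-edges at a common vertex with labels $\ell,\ell'$. For $r=1$, let $j_v$ be the number of labels $b$ at $v$, and put $U_*=\sum_{v\in B}\kappa^{2-j_v}$. For independent patterns, the mean of $U_*$ is $O(n\kappa^2q^d)=\tilde O(R)$.

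A labelling is *typical* if $|H-Nh|\le n^{0.51}$ and all these statistics are within $n^{2/3}$ of their means for independent patterns.

**Lemma 5** *Let $|w-n\alpha_*|\le n^{1/4}$. Let $\Theta_r(w)$ be the sum of $T(H)$ over $H\in N\mathcal R$ with all weights equal to $w$. For $r=1$ we allow $w\in\mathbb Z/2$. For $r=2$ we take $w\in\mathbb Z$ and only admissible $H$. Then atypical labellings make a negligible contribution, and*

$$\Theta_1(w)=L^{O(1)}\sqrt{d/n},\qquad\Theta_2(w)=\big(1+\tilde O(1/d)\big)\Theta_1(w)^2.$$

**Proof.** By Lemma 4, $T(H)\le n^C\exp(-|H-Nh|^2/(Cnd^2))$. So the terms with $|H-Nh|>n^{0.51}$ are negligible. For the other terms, put $V_\ell=(H_\ell-Nh_\ell)/\sqrt{Nh_\ell}$. Then

$$ND(H/N\|h)/2=|V|^2/4+O(n^{-1/5})\le d^Cn^{0.02}.$$

By Hoeffding's inequality, the remaining conditions of typicality fail with probability at most $C\exp(-n^{1/3}/d^4)$. This proves the first assertion.

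*A local limit estimate.* As coordinates of a count vector, use the numbers of vertices in the nonempty classes and the counts of the labels containing $b$ or $m$. One pattern then gives a vector $\xi$ in $\mathbb Z^3$ or $\mathbb Z^{15}$ with entries at most $d$.

Each possible value of $\xi$ with bounded entries has probability at least $d^{-C}$. The differences of these values generate the lattice: first add one label containing $b$ at a time, and then change the kind of the pattern. Hence

$$|\mathbb Ee^{i\langle\theta,\xi\rangle}|\le1-d^{-C}|\theta|^2\qquad\text{for }\|\theta\|_\infty\le\pi,$$

and the covariance of $\xi$ lies between $d^{-C}$ and $d^C$.

For $|H-Nh|\le n^{0.51}$, tilt $\xi$ exponentially so that $\mathbf S$ has mean $H$. The tilt has size at most $d^Cn^{-0.49}$, so these bounds persist. The cubic term of $nI$ is $O(d^Cn^{-0.47})$. Fourier inversion at the new mean now shows that $\mathbb P[\mathbf S=H]$ equals its Gaussian approximation up to a factor $1+O(n^{-1/5})$.

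In the variable $V$, this Gaussian lives on $\mathcal U_r=(\sqrt h)^\perp$ and has covariance $\Sigma=\mathrm{Id}+(d-1)\Gamma$. We are therefore summing a constant multiple of $e^{-\Psi(V)}$, where

$$\Psi(V)=\tfrac12\langle V,\Sigma^{-1}V\rangle-\tfrac14|V|^2.$$

Letting $h'\to h$ in Lemma 4 shows that $\Psi(V)\ge d^{-C}|V|^2$ in all balanced directions that preserve the weights. Hence the sum may be replaced by an integral, with relative error $O(n^{-1/5})$. Replacing $w$ by $n\alpha_*$ in that integral causes no larger error.

*The case $r=1$.* The three coordinates of $\xi$ have variances asymptotic to $p$, $dh_m$, and $\kappa$, and their correlations tend to zero. The central value of $\mathbb P[\mathbf S=H]$ is thus of order $(n^3p\,dh_m\kappa)^{-1/2}$. The last factor of (8) is of order $\sqrt{n\kappa}$.

The only free variable is $H_m$, which has fixed parity. Along this line, $\Psi=L^{O(1)}(H_m-Nh_m)^2/(Nh_m)$. The lower bound comes from Lemma 4, and the upper bound from the variances just listed. The summation contributes a factor $L^{O(1)}\sqrt{Nh_m}$. Hence $\Theta_1(w)=L^{O(1)}(np)^{-1/2}$, as claimed.

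*The case $r=2$.* The weights determine the sizes of the two singleton classes. Balance then determines $H_{bb},H_{b0},H_{0b},H_{ba},H_{bm},H_{mb}$. This system of equations is triangular with unit diagonal. The other seven coordinates are free, except that $H_{m0},H_{0m},H_{mm}$ are even. So for both values of $r$, parity contributes a factor $2^{1-s}$.

Let $V^\pm$ be the components of $V$ in the $\pm1$ eigenspaces of $J$ on $\mathcal U_r$, and let $e_\pm$ be the dimensions of these spaces. Then $e_+-e_-=s-1$. Writing the constraints with Dirac masses, we obtain

$$\Theta_r(w)=\big(1+O(n^{-1/5})\big)\,2^{(e_--e_+)/2}\pi^{e_-/2}\ \mathbb E\Big[e^{|V|^2/4}\,\delta(V^-)\prod_{i\le r}\delta(w_i-w)\Big].\tag{9}$$

With $h$ denoting the law of a single label, there is an orthogonal decomposition

$$\mathcal U_2=(\mathcal U_1\otimes\sqrt h)\oplus(\sqrt h\otimes\mathcal U_1)\oplus(\mathcal U_1\otimes\mathcal U_1).$$

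Each summand is invariant under $\Sigma$ and $J$, and $w_i$ depends only on the $i$th summand. Thus (9) factorizes. The first two factors are each the expression (9) for $r=1$. The third is

$$\big[\det\Sigma\cdot\det\big(2(\Sigma^{-1})_{++}-\mathrm{Id}\big)\big]^{-1/2}=\det\big(\mathrm{Id}-(\Sigma-\mathrm{Id})J\big)^{-1/2},$$

where all operators act on $\mathcal U_1\otimes\mathcal U_1$ and the subscript denotes compression to the $+1$ eigenspace. To see the equality, note that $\Sigma^{-1}(\mathrm{Id}+J)-J$ is block triangular. (Determinants of this form are familiar for fixed degree, see Mori and Tanaka [14].)

On this space, the eigenvalues of $(\Sigma-\mathrm{Id})J$ are products of two eigenvalues from (7), divided by $d-1$. They are all $\tilde O(1/d)$, which completes the proof. $\square$

### Loops and multiple edges

The next lemma extends McKay's estimate [13] to labelled pairings. We condition on one defect at a time, as in Lu and Székely [11].

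**Lemma 6** *Label the half-edges in any way such that $H$ is admissible and all $H_\ell\ge nd^{-C}$. A uniform compatible pairing is simple with probability*

$$\exp\Big(-\frac12\sum_\ell\frac{U_{\ell\bar\ell}}{H_\ell}-\frac14\sum_{\ell,\ell'}\frac{U_{\ell\ell'}U_{\bar\ell\bar\ell'}}{H_\ell H_{\ell'}}+O(d^C/n)\Big).\tag{10}$$

*Condition on simplicity and on the presence of some pairs which use $u$ half-edges with label $\ell$. Then any further pair with labels $\ell,\bar\ell$ is present with probability at most $1/(H_\ell-u-Cd^3)$, provided that the denominator is positive.*

**Proof.** List all possible compatible loops, followed by all possible compatible double edges. Call these *defects*. Let $\mathbb Q$ be the uniform law on the compatible pairings that avoid an initial segment of the list.

We first prove the second assertion for every such $\mathbb Q$. Take a pairing containing the further pair $\{y,z\}$, where $y$ has label $\ell$. Choose an unconditioned pair $\{y',z'\}$ in which $y'$ has label $\ell$ and lies at distance at least three from both $y$ and $z$. There are at least $H_\ell-u-Cd^3$ choices of $y'$. Replace the two pairs by $\{y,z'\}$ and $\{y',z\}$.

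This creates no loop. It creates a double edge only if both old pairs were loops, and in that case no double edge is yet forbidden. The new pairing determines the old one and $y'$. The bound follows.

Now let $\mathcal B$ be the next defect in the list. The bound just proved gives $\mathbb Q[\mathcal B]\le(1+O(d^C/n))\mathbb P[\mathcal B]$.

For the reverse inequality, insert the pairs of $\mathcal B$ one at a time, each time joining the two former partners. This maps a uniform compatible pairing to a uniform one containing $\mathcal B$. It creates no defect other than $\mathcal B$, unless a vertex of $\mathcal B$ lay on a cycle of length at most three, or two distinct vertices of $\mathcal B$ were within distance three. By the second assertion, these events have $\mathbb Q$-probability $O(d^C/n)$. Hence $\mathbb Q[\mathcal B]\ge(1-O(d^C/n))\mathbb P[\mathcal B]$.

Multiply the factors $1-\mathbb Q[\mathcal B]$ along the list. Each $\mathbb P[\mathcal B]$ is $O(d^C/n)$, and their total is given by the two sums in (10), with their coefficients $1/2$ and $1/4$, up to $O(d^C/n)$. This proves (10). $\square$

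With a single label, (10) gives $\mathbb P[\text{simple}]=\exp(-(d-1)/2-(d-1)^2/4+O(d^C/n))$. For a typical labelling $\sigma$, the two sums in (10) are the traces of $(d-1)\Gamma J$ and of its square, up to $O(d^Cn^{-1/3})$. Traces are multiplicative under tensor products. Therefore (7) gives, for $r=1,2$,

$$\frac{\mathbb P[\text{simple}\mid\sigma\text{ is compatible}]}{\mathbb P[\text{simple}]}=\big(1+\tilde O(1/d)\big)e^{r(\kappa/2-\kappa^2/4)}.\tag{11}$$

## 5 Proof of Theorem 1

For $|w-n\alpha_*|\le n^{1/4}$, put

$$\mathcal M_w=e^{\kappa/2-\kappa^2/4}\lambda^{n\alpha_*-w}\Theta_1(w).$$

By Lemma 5 and the definition of $x$, we have $\mathcal M_w=L^{O(1)}\lambda^{x-w}$.

**Proof of (2).** Let $Y$ count the good configurations of weight $k$ in $G_{n,d}$. Fix a typical labelling of weight $k$, and condition on the pairing being compatible and simple. We show that the configuration is good with probability $1-\tilde O(1/d)$. For large $C_1$, typicality gives $|F|\le K$.

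Condition on $M$ and contract its edges. A cycle in $G[F]$ gives a cycle of $i\ge1$ edges with label $0$ in the contracted multigraph. By Lemma 6, the expected number of such cycles is at most

$$\sum_{i\ge1}\big(|M|(2d)^2\cdot2/N\big)^i=\tilde O(1/d).$$

If rigidity fails, there are $i\le pnd^{-1/3}$ vertices of $B$ whose labels $b$ are all paired into a set of $i$ vertices of $A$. By Lemma 6, this has probability at most

$$\sum_i\binom{|A|}i\frac1{i!}\Big(\sum_{v\in B}\Big(\frac{2i}{|A|}\Big)^{j_v}\Big)^i\le\sum_{i\ge1}\Big(\frac{4e^2U_*}{|A|}\Big)^i=\tilde O(1/d).$$

Here we used $2i/|A|\le1/\kappa$ and $U_*=\tilde O(R)$.

Lemma 5 and (11) now give $\mathbb EY=(1+\tilde O(1/d))\mathcal M_k$. By Lemma 3(ii), Lemma 2 applies to every pair of distinct good configurations of weight $k$. Apart from a negligible expected number, such pairs therefore have $H/N\in\mathcal R$. Lemma 5 and (11), with $r=2$, yield

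$$\mathbb E[Y(Y-1)]\le\big(1+\tilde O(1/d)\big)\mathcal M_k^2.$$

Negligible errors have been absorbed here, since $\mathcal M_k\ge d^{-3}$. By Chebyshev's inequality and Lemma 3(ii),

$$\mathbb P[\alpha(G_{n,d})<k]\le\mathbb P[Y=0]\le C/\mathcal M_k+\tilde O(1/d).\qquad\square$$

**Proof of (1).** By Lemmas 1 and 3(i), it suffices to bound the expected number of extended configurations with $f=|F|\le K$ and weight $k\le w\le pn+2K$.

Suppose that $i$ vertices lie on the odd cycles of the cover. Label the half-edges as before, using $m$ only for the single edges of the cover. Call the result $\sigma^\circ$, with count vector $H^\circ$. Now change one label $0$ into $m$ at each of the $i$ vertices. This can be done in $d^i$ ways, and it gives a labelling $\sigma$ of weight $w$ with $H/N\in\mathcal R$. Conversely, $\sigma$ arises from at most $\binom fi$ choices of $\sigma^\circ$. The definition of mass gives

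$$\Pi(H^\circ)\le(eN/f)^{i/2}\,\Pi(H).$$

Given $\sigma^\circ$, the pairs forming the cycles can be chosen in at most $i!\,d^{2i}$ ways. Each choice is present with probability at most $(2/N)^i$. Altogether, $\sigma$ is counted with its mass multiplied by at most

$$C\binom fid^{-i}\Big(\frac{eN}f\Big)^{i/2}i!\,d^{2i}\Big(\frac2N\Big)^i\le C\Big(\frac{4edf}n\Big)^{i/2}=C\,\tilde O(1/d)^{i/2}.\tag{12}$$

By Lemma 4, the total mass at weight $w$ is at most

$$n^C\lambda^{n\alpha_*-w}\exp\big(Cd(w-n\alpha_*)^2/n\big).$$

Since $d|w-n\alpha_*|/n=\tilde O(1/d)$, the weights $w>n\alpha_*+n^{1/4}$ make a negligible contribution. So do the terms with $i>\sqrt n$, by (12), and those with atypical $\sigma$, by Lemma 5.

In the remaining terms, the statistics of $\sigma^\circ$ in (10) differ from those of $\sigma$ by at most $d^2\sqrt n$. Hence (11) applies to $\sigma^\circ$. By Lemma 6, the bound $(2/N)^i$ also holds conditionally on simplicity. Summing (12) over $i$, and then summing over $w\in\mathbb Z/2$, we find that up to a negligible error

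$$\mathbb P[\alpha(G_{n,d})\ge k]\le C\sum_{k\le w\le n\alpha_*+n^{1/4}}\mathcal M_w\le L^C\lambda^{x-k}.\qquad\square$$

## Appendix: Proof of Lemma 4

We bound $I(h')$ from below by an explicit exponential tilt. On marked labels we use the square root of the likelihood ratio. This makes the estimate uniform even when their frequencies are far from typical, or vanish.

For a class $\tau$, let $\nu_\tau$ be the total $h$-probability of its labels, and $\rho_\tau$ that of its unmarked labels. Primes denote the same quantities for $h'$. For an unmarked label $\ell$ of class $\tau$, put $\varphi_\ell=h_\ell/\rho_\tau$. Define

$$t_\ell=\varphi'_\ell/\varphi_\ell\quad(\ell\text{ unmarked}),\qquad t_\ell=\sqrt{h'_\ell/h_\ell}\quad(\ell\text{ marked}).$$

The class in which every coordinate is $a$ has only one label, and there we take $t_\ell=1$. Let $G_\tau$ be the $\mu$-expectation, given the class $\tau$, of the product of $t_\ell$ over the $d$ half-edges. Tilting both the classes and the labels gives

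$$I(h')\ge D(\nu'\|\nu)+d\sum_\ell h'_\ell\log t_\ell-\sum_\tau\nu'_\tau\log G_\tau.$$

Zero frequencies are handled by passing to the limit in the tilt.

Let $\beta(u',u)=u'\log(u'/u)-u'+u$, so that $\beta(u',u)\ge(\sqrt{u'}-\sqrt u)^2$. Using $\log G_\tau\le G_\tau-1$, we obtain $I(h')-\frac d2D(h'\|h)\ge\Delta_1+\Delta_2$, where

$$\Delta_1=\sum_\tau\beta(\nu'_\tau,\nu_\tau)+\frac d2\sum_{\ell\text{ unmarked}}\beta(h'_\ell,h_\ell)-d\sum_\tau\beta(\rho'_\tau,\rho_\tau),$$

$$\Delta_2=\frac d2\sum_{\ell\text{ marked}}(h'_\ell-h_\ell)-\sum_\tau\nu'_\tau(G_\tau-1).$$

**Sizes of the deviations.** Put $\delta^2=\mathcal D+dW^2$ and $\varepsilon=\max_\tau(|\nu'_\tau-\nu_\tau|+|\rho'_\tau-\rho_\tau|)$. On $\mathcal R$, the quantity $|h'_{aa}-h_{aa}|$ is $\tilde O(1/d)\sqrt{\mathcal D}$, and so is $d|h'_\ell-h_\ell|$ for each marked $\ell$. Together with the weights, these frequencies determine the sizes of the classes. Hence

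$$\varepsilon\le CW+\tilde O(1/d)\sqrt{\mathcal D},\qquad\varepsilon=\tilde O(d^{-2}).\tag{13}$$

For $r=2$ we also have $|h'_{ab}-h_{ab}|\le C\min(p\delta/\sqrt d,\ p^2d^{-1/4})$. Balance determines all the other frequencies. It follows that $|h'-h|\le C\delta$, which is the first assertion, and that

$$\vartheta:=d\max\big(\varepsilon,\ \max_\ell|\varphi'_\ell-\varphi_\ell|\big)\le\min(C\sqrt d\,\delta,\ 1).\tag{14}$$

**The term $\Delta_1$.** For $r=1$, the terms of the labels $a$ and $b$ cancel the term $-d\beta(h'_a,h_a)$. Thus $\Delta_1\ge-d\beta(\rho'_\emptyset,\rho_\emptyset)\ge-Cd\varepsilon^2$.

For $r=2$, the terms of $aa$ and $bb$ cancel in the same way. Write $u=h_{ab}$ and $u'=h'_{ab}$, and let $y_i=\rho'_{\{i\}}/\rho_{\{i\}}$. The chain rule for relative entropy gives

$$\beta(h'_{a0},h_{a0})+\beta(u',u)-\beta(\rho'_{\{1\}},\rho_{\{1\}})\ge\beta(u',y_1u),$$

and similarly for the class $\{2\}$. Moreover,

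$$\beta(u',y_1u)+\beta(u',y_2u)-\beta(u',u)=\beta(u',y_1y_2u)-u(y_1-1)(y_2-1).$$

Since $u(y_i-1)^2=O(\varepsilon^2)$, the right-hand side is at least $\frac12(\sqrt{u'}-\sqrt u)^2-C\varepsilon^2$. Discarding nonnegative terms, we get

$$\Delta_1\ge\big(\sqrt{h'_{aa}}-\sqrt{h_{aa}}\big)^2+\frac d2\big(\sqrt{h'_{ab}}-\sqrt{h_{ab}}\big)^2-Cd\varepsilon^2.\tag{15}$$

**The term $\Delta_2$.** Because $g_a=g_0$, the weights $g_\ell$ of the unmarked labels in each class are proportional to $\varphi_\ell$. A pattern contains no marked label, one marked label, or the two marked labels $m0$ and $0m$. Therefore

$$G_\tau=f_\tau(\varphi')+\sum_\ell t_\ell f_\ell(\varphi')+t_{m0}t_{0m}f_*(\varphi').$$

The sum runs over the marked labels of class $\tau$. The last term occurs only for $r=2$ and $\tau=\emptyset$.

Each function $f$ is a constant multiple of the probability that independent labels with law $\varphi'$ complete the given marked labels to a pattern. This requires no $b$ in a coordinate that contains $m$, and at least two labels $b$ in every other coordinate outside $\tau$.

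Expand these probabilities by inclusion–exclusion. Each nonconstant term contains a bounded number of factors $d\varphi'_\ell=O(L)$, where $\ell$ contains $b$. It also contains the $(d-O(1))$th power of the probability of seeing no $b$ in one or in two specified coordinates. By (3) and (14), this power is $\tilde O(d^{-2})$ or $\tilde O(d^{-4})$, respectively. So on the segment from $\varphi$ to $\varphi'$,

$$f_\tau=\text{constant}+\tilde O(d^{-2}),\qquad\nu_\tau f_\ell=\tilde O(dh_\ell),\qquad f_*=\tilde O(d^2h_{m0}h_{0m}).$$

For first and second derivatives, the three $\tilde O$ bounds are multiplied by $d$ and by $d^2$, respectively.

Now expand $\nu_\tau(G_\tau-1)$ at $t=1$. Its linear part is $d\sum_\ell h_\ell(t_\ell-1)$, summed over the class. The unmarked labels contribute zero to it, because $\varphi$ and $\varphi'$ both sum to one. For marked labels,

$$dh_\ell|t_\ell-1|\le\sqrt{dh_\ell}\,\delta=\tilde O(\delta/d).$$

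By (14), the remainder is therefore

$$\tilde O\big(\vartheta^2/d^2+\vartheta\delta/d+\delta^2/d^2\big)=\tilde O(d^{-1/2})\,\delta^2.$$

In the class with only one label, $G_\tau=1$. In the other classes, $|\nu'_\tau/\nu_\tau-1|\le C\vartheta$. So replacing $\nu_\tau$ by $\nu'_\tau$ adds an error of the same order. Since $h'_\ell=t_\ell^2h_\ell$ for marked labels, we conclude that

$$\Delta_2\ge\frac d2\sum_{\ell\text{ marked}}\big(\sqrt{h'_\ell}-\sqrt{h_\ell}\big)^2-\tilde O(d^{-1/2})\,\delta^2.\tag{16}$$

Adding the bounds for $\Delta_1$ and $\Delta_2$ gives

$$\Delta_1+\Delta_2\ge\mathcal D/2-Cd\varepsilon^2-\tilde O(d^{-1/2})\,\delta^2.$$

By (13), this is at least $\mathcal D/4-CdW^2$ for large $d$. $\square$
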